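# Sequence independent lifting for nonconvex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Chmiela, Muñoz and Serrano proved that, for one family of quadratic intersection cuts, all integer variables can receive their best coefficients simultaneously. We study how much of this *unique lifting* property survives for other constraints. For an arbitrary nonempty set in $\mathbb R^d$, a fraction $1/(\kappa(d+1))$ of each variable's best improvement can be applied to any number of integer variables at once, where $\kappa=1.691\ldots$ For $d\ge2$, no fraction above $1/(\kappa d)$ can be guaranteed. For one quadratic inequality with $n\ge 1$ positive eigenvalues, the worst-case fraction has order $1/n$.

We then identify cuts for which nothing is lost. Under nondegeneracy assumptions, unique lifting holds for the linearization cut of $g(x)\le h(y)$, with $g$ convex and $h$ nonnegative and sublinear. It also holds for box-based cuts for $w\le x^{\mathsf T}y$, even when $x$ is integer. With $x,y,w$ treated as independent rows, these models cover difference-of-convex and quadratic constraints. Finally, when $S$ is a union of two convex sets, we characterize the maximal $S$-free sets with unique lifting and give an explicit minimal lifting for the others.

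**Keywords** MINLP · intersection cuts · monoidal strengthening · unique lifting

## 1 Introduction

A general way of generating cutting planes for a mixed-integer nonlinear program (MINLP) starts from some rows of a simplex tableau,

$$f+\sum_i \sigma_i r^i\in S,\qquad \sigma_i\ge 0\ \text{ for all } i,\qquad \sigma_i\in\mathbb Z\ \text{ for } i\in I. \tag{1.1}$$

The nonempty set $S\subseteq\mathbb R^d$ encodes a constraint violated by the current vertex $f$. A convex set is *$S$-free* if its interior misses $S$, and *maximal* if no larger convex set is $S$-free. Let $\phi:\mathbb R^d\to\mathbb R$ be sublinear and suppose that $C=\{s:\phi(s-f)\le1\}$ is $S$-free. Then (1.1) implies the *intersection cut* [1, 17]

$$\sum_i\phi(r^i)\sigma_i\ge1 .\tag{1.2}$$

This cut ignores $I$. When $r$ is the only integer column, its coefficient can be lowered to a value $\pi(r)$, the best one that is valid for all choices of continuous columns. Such improvements compete with each other, and applying several at once may produce an invalid inequality. If they never conflict, one says that there is *unique lifting*.

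This property has been studied at length when $S$ consists of the lattice points of a polyhedron [4, 5, 8, 9]. Less is known for nonlinear constraints. Serrano [16] strengthens intersection cuts for factorable MINLPs one integer variable at a time, and several at a time under additional conditions. Chmiela, Muñoz and Serrano [6] proved unique lifting for a family of the maximal quadratic-free sets of [15], by constructing a non-periodic monoid for the strengthening procedure of Balas and Jeroslow [2]. Their implementation applies to constraints of the form $\|x\|^2+1\le\|y\|^2$. It excludes purely linear variables and does not use integrality of the basic variables.

In this work we ask how much is lost, for a general $S$, by lifting all integer variables at once. We define the *price of sequence independence* as the smallest $K\ge1$ such that

$$\psi_K=\phi-\frac{\phi-\pi}{K}\tag{1.3}$$

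gives valid coefficients for all integer variables in every system (1.1). Unique lifting means that the price is 1. With $k$ integer variables, averaging the $k$ single-variable cuts gives the factor $k$, which does not even show that the price is finite.

**Contributions** Our main results are the following.

1. The price is at most $\kappa(d+1)$ for every $S$, where $\kappa=1.691\ldots$ For $d\ge2$ its supremum is at least $\kappa d$, even over maximal $S$-free sets. For one quadratic inequality with $n\ge1$ positive eigenvalues, its supremum lies between $n+1$ and $\kappa(n+2)$ (Section 3).
2. There is unique lifting for the linearization cut of $g(x)\le h(y)$, where $g$ is any convex function with a nonzero subgradient at the vertex and $h$ is a nondegenerate nonnegative sublinear function (Section 4). This includes the case implemented in [6], with a short proof.
3. There is unique lifting for a family of maximal $S$-free sets for $w\le x^{\mathsf T}y$ with $x\in\mathbb Z^p\times\mathbb R^{n-p}$. These cuts use integrality of both basic and non-basic variables (Section 5).
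4. For a maximal $S$-free set with two facets, where $S$ is a union of two convex sets, unique lifting holds exactly when a product of two asymptotic slopes is at most 1. Otherwise there is an explicit minimal lifting that generalizes the one of [2] (Section 6).

As in [6], all optimality statements refer to the given $S$ and $\phi$, with arbitrary columns allowed. When a constraint is brought into the form of Section 4 or 5 by repeating variables, the cut is valid for that constraint, but its optimality refers to the model with independent rows. We do not report computational experiments.

## 2 Lifting and monoids

A function $\psi:\mathbb R^d\to\mathbb R$ is a *lifting* if, in every system (1.1), the cut (1.2) stays valid after replacing $\phi(r^i)$ by $\psi(r^i)$ for all $i\in I$. It is *minimal* if no other lifting lies below it. We can merge the continuous columns into one and repeat each integer column $\sigma_i$ times. Hence $\psi$ is a lifting if and only if

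$$\phi(r^0)+\sum_{j=1}^k\psi(r^j)\ge1\quad\text{whenever}\quad f+r^0+\dots+r^k\in S. \tag{2.1}$$

Following [6], let

$$\pi_1(r)=\sup_{s\in S}\,\bigl(1-\phi(s-f-r)\bigr),\qquad \pi(r)=\sup_{\sigma\in\mathbb Z_{\ge1}}\frac{\pi_1(\sigma r)}{\sigma}.$$

Since $\phi(s-f)\ge1$ on $S$, we have $\pi_1\le\pi\le\phi$. Condition (2.1) reads

$$\sum_{j=1}^k\psi(r^j)\ge\pi_1(r^1+\dots+r^k)\quad\text{for all } r^1,\dots,r^k. \tag{2.2}$$

Thus every lifting satisfies $\psi\ge\pi$, and unique lifting means that $\pi$ is itself a lifting. Moreover, every subadditive $\psi\ge\pi_1$ is a lifting, which is the classical principle of sequence independence [19].

We use a geometric description of $\pi_1$, in the spirit of [8]. Let

$$C(r,\tau)=\{s:\phi(s-f-r)<1-\tau\},$$

and call the pair $(r,\tau)$ *free* if $C(r,\tau)\cap S=\emptyset$. The next statement is the epigraph form of [6, Lemma 2.1].

**Lemma 2.1** *A pair $(r,\tau)$ is free if and only if $\tau\ge\pi_1(r)$. If the free pairs are closed under addition, then there is unique lifting and $\pi(r)=\min\{\tau:(r,\tau)\text{ is free}\}$.*

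*Proof* The first claim restates the definition of $\pi_1$. Under the hypothesis, $\pi_1$ is subadditive and hence a lifting. Therefore $\pi_1\ge\pi$, and the two functions coincide. ∎

An important case is $C=\nu+Q$, where $Q\ne\mathbb R^d$ is a closed convex cone with $f-\nu\in\operatorname{int}Q$. Here we take

$$\phi(r)=\min\{\tau: r+\tau(f-\nu)\in Q\}, \tag{2.3}$$

so that $C(r,\tau)=\operatorname{int}C+r+\tau(f-\nu)$. Let $T=\{z: z+C\text{ is }S\text{-free}\}$. If $T$ is a *monoid*, that is, it contains 0 and is closed under addition, then Lemma 2.1 applies. Since $T+Q\subseteq T$, it yields

$$\pi(r)=\min\{\tau:r+\tau(f-\nu)\in T\}=\inf_{z\in T}\phi(r-z). \tag{2.4}$$

This is the monoidal strengthening of [2] with the monoid $-T$.

## 3 The general case

We say that $S$ has *rank at most $\rho$* if each point of $S$ lies on an affine subspace of codimension at most $\rho$ that is contained in $S$. Every subset of $\mathbb R^d$ has rank at most $d$.

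A quadratic inequality with $n$ positive eigenvalues defines a set of rank at most $n+1$, whatever the dimension. To see this, write it as $\|Xs\|^2+q(s)\le0$, where $X$ has $n$ rows and $q$ is concave. If $\bar s$ is feasible, so is every $s$ with $Xs=X\bar s$ and $\nabla q(\bar s)^{\mathsf T}(s-\bar s)=0$.

Let $t_1=2$ and $t_{i+1}=t_i(t_i-1)+1$ be Sylvester's sequence, and set

$$\kappa=\sum_{i\ge1}\frac1{t_i-1}=1+\frac12+\frac16+\frac1{42}+\dots=1.691\ldots$$

This constant is known from harmonic bin packing [13].

**Theorem 3.1** *Let $S$ and $\phi$ be as in Section 1.*

*(a) If $S$ has rank at most $\rho$, the price is at most $\kappa(\rho+1)$.*

*(b) If $S$ is a union of convex sets, on each of which the infimum of $\phi(s-f)$ is 1, the price is at most $d+1$.*

**Theorem 3.2** *Even if $C$ is required to be maximal, the supremum of the price is*

*(a) at least $\kappa d$ over finite sets $S\subseteq\mathbb R^d$, for each $d\ge2$;*

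*(b) equal to $d+1$ in the setting of Theorem 3.1(b);*

*(c) at least $n+1$ for $S=\{(x,y)\in\mathbb R^n\times\mathbb R^{n+1}:\|x\|^2+1\le\|y\|^2\}$, for each $n\ge1$.*

The examples for Theorem 3.2 are in Appendix A.2.

The idea behind Theorem 3.1 is as follows. Suppose that a solution satisfies (1.2) with slack $\delta$. If its columns can be reweighted, with no change in slack, so that $r$ is used $\sigma\in\mathbb Z_{\ge1}$ times, then $\phi(r)-\pi(r)\le\delta/\sigma$. We show that in low dimension most columns admit a large $\sigma$.

### 3.1 Reweighting a sum of vectors

We need an inequality for Sylvester's sequence, whose proof is in Appendix A.1.

**Lemma 3.1** *Let $N_i=t_i(t_i-1)$. For every integer $a\ge2$,*

$$\frac1{a-1}\le\frac1a+\sum_{i\ge1}\frac{\lfloor N_i/a\rfloor}{t_iN_i}.$$

*Furthermore, $1+\sum_{i\ge1}\frac{N_i-1}{t_iN_i}=\kappa$.*

We also use Tverberg's theorem [18]: any list of at least $(N-1)D+1$ points in an affine space of dimension $D-1$ can be split into $N$ parts whose convex hulls have a common point.

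**Lemma 3.2** *For a finite list of vectors $w^j\in\mathbb R^D$, let*

$$M_j=\sup\Bigl\{\theta_j:\ \theta\ge0,\ \sum_i\theta_iw^i=\sum_iw^i\Bigr\}\in[1,\infty].$$

*Then $\sum_j1/M_j\le D$ and $\sum_j1/\lfloor M_j\rfloor\le\kappa D$, where $1/\infty=0$.*

*Proof* Fix an integer $N\ge2$ and let $J=\{j:M_j<N\}$. We first show that

$$|J|\le(N-1)D. \tag{3.1}$$

No nontrivial nonnegative combination of the $w^j$, $j\in J$, vanishes, since otherwise one of these $M_j$ would be infinite. So some linear function is positive on all of them, and we can scale them by positive numbers into a common affine hyperplane that misses the origin.

If (3.1) fails, Tverberg's theorem gives a partition $J_1,\dots,J_N$ of $J$ and weights $\eta_j\ge0$, not all zero, such that $\sum_{j\in J_l}\eta_jw^j$ does not depend on $l$. Scale $\eta$ so that its largest entry is 1, and assume that this entry has index $j^*\in J_1$. Set

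$$\theta_j=\begin{cases}1+(N-1)\eta_j&j\in J_1,\\ 1-\eta_j&j\in J\setminus J_1,\\ 1&j\notin J.\end{cases}$$

Then $\theta\ge0$, $\sum_j\theta_jw^j=\sum_jw^j$ and $\theta_{j^*}=N$. This contradicts $j^*\in J$ and proves (3.1).

Next, let $n_j$ be the largest integer with $n_jM_j<N$, and let $n_j=0$ if $M_j=\infty$. Replace each $w^j$ with $n_j\ge1$ by $n_j$ copies of $w^j/n_j$. The sum of the list is unchanged, and the $M$-value of each copy in the new list is at most $n_jM_j<N$. Applying (3.1) to the new list gives

$$\sum_jn_j\le(N-1)D. \tag{3.2}$$

Dividing by $N$ and letting $N\to\infty$ proves the first claim.

For finite $M_j$, let $a_j=\lfloor M_j\rfloor+1$. Since $a_j>M_j$, we have $\lfloor N/a_j\rfloor\le n_j$ for every $N$. Lemma 3.1, the first claim and (3.2) now give

$$\sum_j\frac1{a_j-1}\le\sum_j\frac1{a_j}+\sum_{i\ge1}\frac{\sum_j\lfloor N_i/a_j\rfloor}{t_iN_i}\le D+D\sum_{i\ge1}\frac{N_i-1}{t_iN_i}=\kappa D.\qquad∎$$

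The rounding in (3.2) is of the kind used for bin packing bounds in [10]. The numbers $1/M_j$ play the role of item sizes, and the dimension plays the role of the number of bins.

### 3.2 Bounding the price

*Proof (Theorem 3.1)* Let $s=f+r^0+\dots+r^k\in S$ and $\delta=\sum_{j=0}^k\phi(r^j)-1\ge0$. By (2.1), $\psi_K$ is a lifting provided that we always have

$$\sum_{j=1}^k\bigl(\phi(r^j)-\pi(r^j)\bigr)\le K\delta. \tag{3.3}$$

(a) Choose a linear map $A:\mathbb R^d\to\mathbb R^\rho$ with $s+\ker A\subseteq S$. We apply Lemma 3.2 to the vectors $w^j=(Ar^j,\phi(r^j))\in\mathbb R^{\rho+1}$, $j=0,\dots,k$.

The weights $\theta$ in that lemma form a polyhedron containing the all-ones vector. So for every real $\sigma$ with $1\le\sigma\le M_j$, one of them has $\theta_j=\sigma$. It satisfies $f+\sum_i\theta_ir^i\in S$ and $\sum_i\theta_i\phi(r^i)=1+\delta$. Therefore

$$\pi_1(\sigma r^j)\ge1-\sum_{i\ne j}\theta_i\phi(r^i)=\sigma\phi(r^j)-\delta.$$

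Taking $\sigma$ integer gives $\phi(r^j)-\pi(r^j)\le\delta/\lfloor M_j\rfloor$. Lemma 3.2 yields (3.3) with $K=\kappa(\rho+1)$.

(b) Let $A$ be the identity, and take a real $\sigma$ and weights $\theta$ as above. Given $\varepsilon>0$, choose $s^0$ in a convex piece containing $s$, with $\phi(s^0-f)\le1+\varepsilon$. Then $s'=s/\sigma+(1-1/\sigma)s^0$ lies in $S$, and

$$\phi(s'-f-r^j)\le\sum_{i\ne j}\frac{\theta_i}{\sigma}\phi(r^i)+\Bigl(1-\frac1\sigma\Bigr)(1+\varepsilon)\le1+\frac\delta\sigma+\varepsilon-\phi(r^j).$$

Hence $\phi(r^j)-\pi_1(r^j)\le\delta/M_j$. Since $\pi\ge\pi_1$, Lemma 3.2 yields (3.3) with $K=d+1$. ∎

Theorem 3.2(c) concerns the same type of constraint as [6]. So the price depends on the choice of $C$ as well as on $S$. The next two sections give choices for which it equals 1.

## 4 The difference-of-convex case

Let $g:\mathbb R^n\to\mathbb R\cup\{\infty\}$ be convex. Let $h:\mathbb R^m\to[0,\infty]$ be lower semicontinuous and sublinear, with $h(0)=0$, and assume that $h$ does not vanish on any nonempty open set. We consider

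$$S=\{(x,y):x\in\operatorname{dom}g,\ g(x)\le h(y)\}.$$

We assume that $f=(f_x,f_y)$ satisfies $f_y\in\operatorname{int}\operatorname{dom}h$ and $h(f_y)<g(f_x)<\infty$, and that $g$ has a subgradient $\lambda\ne0$ at $f_x$. Linearizing $g$ gives

$$\ell(x)=g(f_x)+\lambda^{\mathsf T}(x-f_x),\qquad C=\{(x,y):h(y)\le\ell(x)\}.$$

The set $C$ is a translated cone with apex $\nu=(x^0,0)$, where $x^0$ is any zero of $\ell$. We take $\phi$ as in (2.3). The linearization error beyond level $u$ is

$$E(u)=\inf\{g(x)-\ell(x):\ell(x)>u\}\in[0,\infty].$$

Note that $g(f_x)>0$ and that $E(u)=0$ for $u<g(f_x)$.

**Theorem 4.1** *Under these assumptions, $C$ is maximal $S$-free and there is unique lifting. The lifting is given by monoidal strengthening and equals*

$$\pi(r)=\min\bigl\{\tau:\ h(r_y+\tau f_y)\le u+E(u),\ \ u=\lambda^{\mathsf T}r_x+\tau g(f_x)\bigr\}.$$

Removing the term $E(u)$ from this formula gives $\phi(r)$. The proof uses the following fact, which is immediate for norms and is proved in Appendix A.3.

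**Lemma 4.1** *For all $v\in\mathbb R^m$ and $\alpha>0$,*

$$\sup\{h(v+w):w\in\operatorname{int}\operatorname{dom}h,\ h(w)<\alpha\}=h(v)+\alpha.$$

*Proof (Theorem 4.1)* We first compute the set $T$ of $S$-free translations. For $z=(z_x,v)$, write $u=\lambda^{\mathsf T}z_x$. Then $z\in T$ if and only if

$$h(v+w)<g(x)\quad\text{for all }x\in\operatorname{dom}g\text{ and }w\in\operatorname{int}\operatorname{dom}h\text{ with }h(w)<\ell(x)-u. \tag{4.1}$$

By Lemma 4.1, condition (4.1) implies $h(v)+\ell(x)-u\le g(x)$ whenever $\ell(x)>u$. This says that $h(v)\le u+E(u)$.

Conversely, assume $h(v)\le u+E(u)$ and take $x,w$ as in (4.1). Then $\ell(x)>u$ because $h\ge0$, so $E(u)\le g(x)-\ell(x)<\infty$. It follows that $h(v+w)\le h(v)+h(w)<E(u)+\ell(x)\le g(x)$. We conclude that

$$T=\{z:h(v)\le u+E(u)\}.$$

Every $z\in T$ has $u\ge0$, since $h\ge0$ and $E$ vanishes at negative arguments.

We now show that $E$ is superadditive on $\mathbb R_+$. We have $E(0)=0$. Let $u_1,u_2\ge0$ with $u=u_1+u_2>0$, and let $x\in\operatorname{dom}g$ satisfy $\ell(x)>u$. The points $x^i=\frac{u_i}{u}x+(1-\frac{u_i}{u})f_x$, $i=1,2$, satisfy $\ell(x^i)>u_i$. As $g-\ell$ is convex and vanishes at $f_x$,

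$$E(u_i)\le(g-\ell)(x^i)\le\frac{u_i}{u}(g-\ell)(x).$$

Adding these bounds and taking the infimum over $x$ gives $E(u_1)+E(u_2)\le E(u)$. Since $h$ is subadditive, $T$ is a monoid, and (2.4) gives the formula for $\pi$.

For maximality, let $C'\supseteq C$ be closed, convex and $S$-free, and let $\nu+z\in C'$. The recession cone of $C'$ contains $C-\nu$, so $\varepsilon z+C\subseteq C'$ for $0<\varepsilon<1$. Thus $\varepsilon z\in T$. For small $\varepsilon$ we have $E(\varepsilon u)=0$, and hence $h(v)\le u$. This means that $\nu+z\in C$. ∎

*Example 4.1* The choice $g(x)=\sqrt{\|x\|^2+1}$ and $h(y)=\|y\|$, with $f_x\ne0$, is the setting of [6, Section 7]. For the constraint $e^x\le\|y\|$ and $f=0$, we obtain $\phi(r)=\|r_y\|-r_x$, whereas

$$\pi(r)=1+\ln\|r_y\|-r_x\qquad\text{if }\|r_y\|\ge1.$$

*Example 4.2* For $g(x)=\|x\|$ we have $E\equiv0$, in agreement with the negative result of [6] for homogeneous quadratics. Bounds on $x$ can be included in $\operatorname{dom}g$. If $\ell$ is then bounded above on $\operatorname{dom}g$, we have $E(u)=\infty$ for large $u$, and strengthening becomes possible.

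*Remark 4.1* Consider any constraint $g_0(s)\le h_0(s)$ with $g_0,h_0$ finite and convex, for instance any polynomial inequality. After adding the same affine function to both sides, we may assume that $h_0>0$. Let $g=g_0$, and let $h$ be the closure of the perspective $(y,y_0)\mapsto y_0h_0(y/y_0)$. The constraint becomes $(s,(s,1))\in S$. So Theorem 4.1 applies at every violating point where $g$ has a nonzero subgradient.

## 5 The bilinear case with integer basic variables

We now let $S$ carry integrality requirements of its own. Let $X=\mathbb Z^p\times\mathbb R^{n-p}$ with $n\ge1$ and $0\le p\le n$. Let $F:\mathbb R^n\times\mathbb R^m\to\mathbb R$ be sublinear in its second argument, and set

$$S=\{(x,y)\in X\times\mathbb R^m:F(x,y)\ge0\}.$$

Take a bounded box $P=\prod_i[L_i,U_i]$, where $L_i,U_i$ are integers with $U_i-L_i\ge2$ for $i\le p$. Define

$$V=X\cap\operatorname{int}P,\qquad Q=\{y:F(x,y)\le0\text{ for all }x\in V\},\qquad C=P\times Q.$$

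Pairing a region for one factor with a polar region for the other is a classical device in bilinear programming [12]. A different use of lifting for bilinear constraints appears in [11]. We make two assumptions.

- **(B1)** $f_x\in\operatorname{int}P$, $f_y\in\operatorname{int}Q$, and $F(x,f_y)<0$ for all $x\in V$.
- **(B2)** For every $x\in X\setminus\operatorname{cl}V$ there is a $y\in Q$ with $F(x,y)>0$.

Let $\phi(r)$ be the larger of the gauge of $P-f_x$ at $r_x$ and $\min\{\tau:r_y+\tau f_y\in Q\}$. To a pair $(r,\tau)$ we associate the vectors

$$\alpha=r_x+\tau(f_x-L),\qquad\beta=\tau(U-f_x)-r_x,\qquad v=r_y+\tau f_y,$$

which depend linearly on the pair. From the definition of $\phi$,

$$C(r,\tau)=\{x:L+\alpha<x<U-\beta\}\times(v+\operatorname{int}Q).$$

Let $V(r,\tau)$ be the set of points of $X$ in the first factor. We call the pair *inner* if $\alpha,\beta\ge0$.

**Theorem 5.1** *Under (B1) and (B2), $C$ is maximal $S$-free and there is unique lifting. The value $\pi(r)$ is the least $\tau$ such that*

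*(i) $V(r,\tau)=\emptyset$, or*

*(ii) $(r,\tau)$ is inner and $F(x,v)\le0$ for all $x\in V(r,\tau)$.*

*Proof* We first show that (i) and (ii) describe the free pairs. Clearly (i) implies freeness. Assume (ii), so that $V(r,\tau)\subseteq V$. Every $y\in\operatorname{int}Q$ lies in $Q+\varepsilon f_y$ for some $\varepsilon>0$, so (B1) gives $F(x,y)<0$ for $x\in V$. Hence $F(x,v+y)<0$ for all $x\in V(r,\tau)$, and the pair is free.

Conversely, let $(r,\tau)$ be free with $V(r,\tau)\ne\emptyset$, and let $x\in V(r,\tau)$. Then $F(x,v+\mu y)<0$ for all $y\in\operatorname{int}Q$ and $\mu>0$. Letting $\mu\to0$ gives $F(x,v)\le0$. Letting $\mu\to\infty$ gives $F(x,\cdot)\le0$ on $Q$, so $x\in\operatorname{cl}V$ by (B2). Thus $V(r,\tau)\subseteq\operatorname{cl}V$.

Both of these sets are nonempty products, so we can compare them coordinate by coordinate. For $i>p$ this gives $\alpha_i,\beta_i\ge0$ directly. For $i\le p$ it gives $\lfloor L_i+\alpha_i\rfloor+1\ge L_i+1$, hence $\alpha_i\ge0$, and likewise $\beta_i\ge0$. So (ii) holds.

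The sides of the first factor of $C(r,\tau)$ have lengths $(1-\tau)(U_i-L_i)$. If $\tau<1/2$, these are positive, and they exceed 1 for $i\le p$. Therefore

$$V(r,\tau)=\emptyset\ \Longrightarrow\ \tau\ge1/2. \tag{5.1}$$

Now take two free pairs $(r,\tau)$ and $(r',\tau')$, and let $W=V(r+r',\tau+\tau')$.

- If both pairs are inner, so is their sum, and $W\subseteq V(r,\tau)\cap V(r',\tau')$. For $x\in W$ we get $F(x,v+v')\le F(x,v)+F(x,v')\le0$.
- If exactly one is inner, say $(r',\tau')$, then $W\subseteq V(r,\tau)=\emptyset$.
- If neither is inner, then $\tau+\tau'\ge1$ by (5.1), so $W=\emptyset$.

In each case the sum is free, and Lemma 2.1 applies.

For maximality, let $s=(x,y)$ belong to an $S$-free convex set containing $C$. For $0<\varepsilon<1/2$ and $r=\varepsilon(s-f)$, we have $C(r,\varepsilon)=\varepsilon s+(1-\varepsilon)\operatorname{int}C$. So $(r,\varepsilon)$ is free, and it satisfies (ii) by (5.1). Here $\alpha=\varepsilon(x-L)$, $\beta=\varepsilon(U-x)$ and $v=\varepsilon y$. Thus $x\in P$. Each point of $V$ lies in $V(r,\varepsilon)$ for small $\varepsilon$, so $y\in Q$. ∎

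**Corollary 5.1** *Let $S=\{(x,y,w)\in X\times\mathbb R^n\times\mathbb R:w\le x^{\mathsf T}y\}$. Theorem 5.1 applies to every box $P$ as above with $f_x\in\operatorname{int}P$ and $\max_{x\in\operatorname{cl}V}x^{\mathsf T}f_y<f_w$.*

*Proof* Take $F(x,(y,w))=x^{\mathsf T}y-w$. The hypothesis gives (B1), as $V$ is bounded. A point $x\in X\setminus\operatorname{cl}V$ lies outside the box $\operatorname{conv}\operatorname{cl}V$. A hyperplane strictly separating it from this box gives (B2). ∎

Such a box exists whenever $f_x\in X$ and $f_w>f_x^{\mathsf T}f_y$. It suffices to center it at $f_x$, with half-width 1 in the integer coordinates and a small half-width in the others. Testing (i) and (ii) amounts to rounding bounds and maximizing a linear function over a box, which takes $O(n)$ operations for each $\tau$.

Every quadratic constraint $s^{\mathsf T}As+b^{\mathsf T}s+c\le0$ maps to this model through $x=s$, $y=-As$ and $w=b^{\mathsf T}s+c$. This includes constraints with purely linear variables.

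*Example 5.1* Consider $w\le xy$ with $x\in\mathbb Z$, $f=(0,0,1)$ and $P=[-2,2]$. For $N\ge1$, the column $r=(1,-N,0)$ has $\phi(r)=N$ and $\pi(r)=1/2$.

## 6 The case of two convex terms

Let $S=S_1\cup S_2$, with $S_1,S_2$ nonempty and convex, and let $C$ be maximal $S$-free with $f\in\operatorname{int}C$. Separating $C$ from each term and using maximality gives

$$C=\{s:\xi_1(s)\ge0,\ \xi_2(s)\ge0\},\qquad\xi_i(s)=1-a_i^{\mathsf T}(s-f),\qquad\xi_i\le0\text{ on }S_i.$$

If $C$ is a halfspace, its linear representation satisfies $\pi=\phi$. We therefore assume that neither inequality is redundant, and take $\phi(r)=\max\{a_1^{\mathsf T}r,a_2^{\mathsf T}r\}$.

The strengthenings of [2, 3] use upper bounds on the $\xi_i$ over $S$. We use the full shape of the terms, through the functions

$$g_1(v)=\inf\{-\xi_1(s):s\in S_1,\ \xi_2(s)>v\},\qquad g_2(u)=\inf\{-\xi_2(s):s\in S_2,\ \xi_1(s)>u\}.$$

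They are convex and nondecreasing, with values in $[0,\infty]$.

If $g_1(0)\ge\varepsilon>0$, then $\{\xi_1\ge-\varepsilon,\ \xi_2\ge0\}$ is $S$-free and larger than $C$. If $g_1(v)\ge\varepsilon v$ for all $v>0$, the same holds for $\{\xi_1+\varepsilon\xi_2\ge0,\ \xi_2\ge0\}$. Maximality rules out both cases, and likewise for $g_2$. So $g_i$ vanishes on $(-\infty,0]$, and $g_i(t)/t$ is nondecreasing for $t>0$, with limit 0 as $t\downarrow0$. Let

$$\gamma_i=\lim_{t\to\infty}g_i(t)/t\in[0,\infty].$$

Write $\xi=(\xi_1,\xi_2)$ and $z(r,\tau)=(\tau-a_1^{\mathsf T}r,\ \tau-a_2^{\mathsf T}r)$. Then $C(r,\tau)=\{s:\xi(s)>z(r,\tau)\}$. So $(r,\tau)$ is free exactly when $z(r,\tau)$ avoids the open convex sets $D_i=\xi(S_i)-\mathbb R^2_{>0}$. Explicitly,

$$D_1=\{(u,v):g_1(v)<-u\},\qquad D_2=\{(u,v):g_2(u)<-v\}.$$

We use the convention $0\cdot\infty=0$. When $\gamma_1\gamma_2>1$, the two terms determine a common period.

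**Lemma 6.1** *If $\gamma_1\gamma_2>1$, there is an $m\in\mathbb R^2$ with $m_1<0<m_2$ such that*

$$\{\theta:\theta m\in D_1\}=(0,1)\quad\text{and}\quad\{\theta:\theta m\in D_2\}=(-1,0).$$

*Proof* See Appendix A.4. ∎

Given such an $m$, let $\mathbf 1=(1,1)$. Define linear functions $\theta(r)$ and $b(r)$, and univariate functions $c_1,c_2$, by

$$z(r,\tau)=\theta(r)\,m+(\tau-b(r))\mathbf 1,\qquad c_i(\theta)=\sup\{t:\theta m+t\mathbf 1\in D_i\}.$$

**Theorem 6.1** *In this setting, there is unique lifting if and only if $\gamma_1\gamma_2\le1$, and in that case $\pi=\pi_1$. If $\gamma_1\gamma_2>1$, then*

$$\psi(r)=b(r)+\max\bigl\{c_1(\bar\theta),\ c_2(\bar\theta-1)\bigr\},\qquad\bar\theta=\theta(r)-\lfloor\theta(r)\rfloor,$$

*is a minimal lifting.*

*Proof* *Case 1: $\gamma_1\gamma_2\le1$.* The complement of $D_1\cup D_2$ is $T_1\cup T_2$, where

$$T_1=\{(u,v):v\ge0,\ -u\le g_1(v)\},\qquad T_2=\{(u,v):u\ge0,\ -v\le g_2(u)\}.$$

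Each $T_i$ is closed under addition, because $g_i$ is superadditive on $\mathbb R_+$. If some $\gamma_i$ is 0, then $T_i=\mathbb R_+^2$ is contained in the other set, and Lemma 2.1 applies.

Otherwise both slopes are finite and $g_i$ is $\gamma_i$-Lipschitz. For $(u,v)\in T_1$ and $(u',v')\in T_2$ we have $v'\ge-\gamma_2u'$, so

$$g_1(v+v')\ge g_1(v)-\gamma_1\gamma_2u'\ge-u-u'.$$

Symmetrically, $g_2(u+u')\ge-v-v'$. The sum thus avoids $D_1\cup D_2$, and Lemma 2.1 applies again.

*Case 2: $\gamma_1\gamma_2>1$.* The set $D_i$ is nonempty, open, convex, closed under subtracting nonnegative vectors, and contained in $\{z_i<0\}$. Hence $c_i$ is finite and concave, and $D_i=\{\theta m+t\mathbf 1:t<c_i(\theta)\}$. With $c=\max\{c_1,c_2\}$, this gives

$$\pi_1(r)=b(r)+c(\theta(r)).$$

By Lemma 6.1 and concavity, $c_1$ is positive on $(0,1)$, zero at the endpoints and negative elsewhere. The same holds for $c_2$ and $(-1,0)$. Consequently,

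$$\psi(r)=b(r)+\sup_{k\in\mathbb Z}c(\theta(r)+k)\ \ge\ \pi_1(r). \tag{6.1}$$

If $e$ is concave on $[0,1]$ and vanishes at both ends, its periodic extension is subadditive. For $\theta,\theta'\in[0,1]$ with $\theta+\theta'\le1$, this follows from concavity and $e(0)=0$. For $\theta+\theta'>1$, apply the same fact to $e(1-\cdot)$ at $1-\theta$ and $1-\theta'$. A maximum of subadditive functions is subadditive, so $\psi$ is subadditive. By (6.1), it is a lifting.

To prove minimality, let $\psi'\le\psi$ be a lifting. As $a_1\ne a_2$, there is an $r^*$ with $\theta(r^*)=1$, and then $\psi(\pm r^*)=\pm b(r^*)$. For $k\in\mathbb Z$, apply (2.2) to $r$ and $|k|$ copies of $\operatorname{sign}(k)\,r^*$. This gives

$$\psi'(r)+k\,b(r^*)\ge\pi_1(r+kr^*)=b(r)+k\,b(r^*)+c(\theta(r)+k).$$

So $\psi'\ge\psi$ by (6.1).

Finally, concavity and $c_i(0)=0$ give $c(2\sigma)/\sigma\le c(2)<0$ for $\sigma\ge1$. Thus $\pi(2r^*)<\psi(2r^*)$. Since $\pi\le\psi$ and $\psi$ is minimal, $\pi$ is not a lifting. ∎

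*Remark 6.1* The hyperbola $x^2+1\le y^2$ with the set $C$ of [6] falls under Case 1. The two-term disjunction of [2] has $D_1=\{u<0,\ v<U_2\}$ and $D_2=\{u<U_1,\ v<0\}$ and falls under Case 2. There $m=(-U_1,U_2)$, and $\psi$ is the Balas–Jeroslow coefficient. Periodic extensions of concave functions are also used for lifting in [14], where the period is the coefficient of a chosen integer variable. Here it is determined by the two terms.

## A Missing proofs

### A.1 Proof of Lemma 3.1

Set $N_0=1$, so that $t_i=N_{i-1}+1$ and $N_i=t_1\cdots t_i$. The identities

$$\frac1{t_i}=\frac1{N_{i-1}}-\frac1{N_i},\qquad\frac1{N_i}+\frac1{t_iN_i}=\frac1{N_{i-1}^2}-\frac1{N_i^2}$$

show that both left-hand sides sum to 1 over $i\ge1$. Hence $\sum_i\frac{N_i-1}{t_iN_i}=\sum_{i\ge1}\frac1{N_i}=\kappa-1$.

For the inequality, choose $l$ with $t_l\le a\le N_l$. Write $t=t_l$ and $N=N_l$, and let $R_i$ be the remainder of $N_i$ modulo $a$. After multiplying by $a$, the claim becomes

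$$\frac1{a-1}\le\sum_{i\ge l}\frac1{t_i}\Bigl(1-\frac{R_i}{N_i}\Bigr)=\frac1{t-1}-\sum_{i\ge l}\frac{R_i}{t_iN_i}. \tag{A.1}$$

If $a=t$, all these remainders vanish and equality holds. If $a\ge2t+1$, the term $i=l$ of the first sum is at least $1/(2t)$ because $R_l<N/2$, and this suffices.

It remains to treat $a=t+e$ with $1\le e\le t$, where necessarily $t\ge3$. We have $R_i\le a-1$ and $\sum_{i>l}1/(t_iN_i)\le1/(NN_{l+1})\le N^{-3}$. Therefore

$$tN\sum_{i\ge l}\frac{R_i}{t_iN_i}\le R_l+\frac{a-1}{t(t-1)^2}\le R_l+1,\qquad tN\Bigl(\frac1{t-1}-\frac1{a-1}\Bigr)=\frac{et^2}{a-1}.$$

So (A.1) follows once we show that $(a-1)(R_l+1)\le et^2$.

- If $e=1$, then $R_l=2$ and the inequality reads $3t\le t^2$.
- If $e\ge2$ and $t=3$, then $(a,R_l)$ is $(5,1)$ or $(6,0)$, and the inequality holds.
- If $e\ge2$ and $t\ge7$, we use $R_l+1\le a$. The expression $(t+e-1)(t+e)-et^2$ is convex in $e$, and it is negative at $e=2$ and at $e=t$. ∎

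### A.2 Proof of Theorem 3.2

Throughout, $f=0$ and $\Delta=\phi-\pi$, and $K$ is such that $\psi_K$ is a lifting. We write $e_i$ for the unit vectors and $\mathbf 1$ for the all-ones vector. In (a) and (b) we use

$$\phi(r)=\mathbf 1^{\mathsf T}r+(d+1)\max\{0,-r_1,\dots,-r_d\}.$$

This is the gauge of the simplex $C$ with facet normals $a_0=\mathbf 1$ and $a_i=\mathbf 1-(d+1)e_i$, which sum to zero. The set $S$ will contain a point $s^i$ in the relative interior of facet $i$, for $i=0,\dots,d$. This makes $C$ maximal.

**(a)** Fix $k\ge1$, and set $\eta=1/(dkN_k)$ and $\delta=\eta/2$. Since $d\ge2$, we can choose $s^0$ with one coordinate at most $\eta/(2d)$. Let $s^*=(1+\delta)\mathbf 1/d$ and $S=\{s^*,s^0,\dots,s^d\}$. Consider the columns

$$r^{i,l}=\frac1d\Bigl(\frac{e_i}{t_l}+\eta\mathbf 1\Bigr),\qquad1\le i\le d,\quad1\le l\le k.$$

They sum to $\mathbf 1/d$, because $\sum_{l\le k}1/t_l=1-1/N_k$. For $r=r^{i,l}$, the value $\Delta(r)$ is the infimum of $G(s,\sigma)/\sigma$ over $s\in S$ and $\sigma\in\mathbb Z_{\ge1}$, where

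$$G(s,\sigma)=\sigma\phi(r)+\phi(s-\sigma r)-1=\mathbf 1^{\mathsf T}s-1+(d+1)\max\{0,\max_j(\sigma r_j-s_j)\}.$$

All coordinates of $r$ are at least $\eta/d$, which gives the following bounds.

- For $j\ge1$ we have $\mathbf 1^{\mathsf T}s^j-1=(d+1)s^j_j$, so $G(s^j,\sigma)\ge\sigma\eta$.
- The small coordinate of $s^0$ gives $G(s^0,\sigma)\ge\sigma\delta$.
- We always have $G(s^*,\sigma)\ge\delta$. For $\sigma\ge t_l$, coordinate $i$ gives $G(s^*,\sigma)\ge\sigma\eta$.

Hence $\Delta(r^{i,l})\ge\delta/(t_l-1)$. The columns $r^{i,l}$ and the continuous column $\delta\mathbf 1/d$ sum to $s^*$, and their $\phi$-values sum to $1+\delta$. So (2.1) forces $K\ge d\sum_{l\le k}1/(t_l-1)$. This tends to $\kappa d$ as $k\to\infty$.

**(b)** Let $S=\{s^0,\dots,s^d\}$, which satisfies the hypothesis of Theorem 3.1(b). Let $p^j$ be the vertex of $C$ opposite to facet $j$. Then $a_j^{\mathsf T}p^j=-d$ and $\sum_jp^j=0$.

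For $N\ge1$ and $s\in S\subseteq C$, we have $\phi(s-\sigma Np^j)\ge a_j^{\mathsf T}(s-\sigma Np^j)\ge\sigma Nd-d$. Thus $\pi(Np^j)\le d+1-Nd$, that is, $\Delta(Np^j)\ge(d+1)(N-1)$. By (2.2), $\sum_j\psi_K(Np^j)\ge\pi_1(0)=0$. This forces $K\ge(d+1)(1-1/N)$ for every $N$.

**(c)** Let $0<\varepsilon\le1/2$ and $c=\sqrt{1+\varepsilon^2}$. Let $x^0,\dots,x^n\in\mathbb R^n$ be the vertices of a regular simplex centered at the origin, with $\|x^i\|=\varepsilon$. The simplex

$$P=\{x:1+(x^i)^{\mathsf T}x\ge0\text{ for all }i\}$$

has vertices $p^j=nx^j/\varepsilon^2$. Index the coordinates of $y$ by $0,\dots,n$. Let $C_0$ be the convex hull of $P\times\{0\}$ and the points $(x^i,\pm ce_i)\in S$. Since $-x^i\in P$, the set $C_0$ contains $(0,\pm ce_i/2)$, so $0\in\operatorname{int}C_0$.

We check that $C_0$ is $S$-free. Write $(x,y)\in C_0$ as a convex combination, and let $\mu_i$ be the total weight of $(x^i,\pm ce_i)$. By symmetry we may assume that $\mu_0$ is the largest of these. Let $\mu'=\sum_{i\ge1}\mu_i$. By the Cauchy–Schwarz inequality,

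$$\sqrt{1+\|x\|^2}\ge\frac{1+(x^0)^{\mathsf T}x}{c}\ge c\mu_0+\frac{1-\varepsilon^2/n}{c}\mu'\ge c\Bigl(\mu_0+\frac{\mu'}2\Bigr)\ge c\sqrt{\mu_0^2+\mu_0\mu'}\ge\|y\|.$$

Every point of $S$ is a limit of points with $\|y\|>\sqrt{1+\|x\|^2}$, so none lies in $\operatorname{int}C_0$.

Let $C$ be a maximal $S$-free set containing $C_0$, which exists by Zorn's lemma (see [7]). The convex set $\{\sqrt{1+\|x\|^2}\le\pm y_i\}\subseteq S$ meets $C$ at $(x^i,\pm ce_i)$ and has a unique supporting hyperplane there. That hyperplane must separate it from $C$, so $c|y_i|\le1+(x^i)^{\mathsf T}x$ on $C$. These inequalities and their sum give

$$C\subseteq P\times\{y:\|y\|\le n+1\}.$$

In particular, the gauge $\phi$ of $C$ satisfies $\phi(p^j,0)=1$.

Fix $\eta\in(0,1)$ and $N\ge2/\eta$, and take $\varepsilon\le1/((1+nN)(n+1))$ in the construction above. Let $r^j=N(p^j,0)$ and $\tau=-(1-\eta)nN$. For $\sigma\ge1$, every point $(x,y)$ of $C(\sigma r^j,\sigma\tau)=\sigma r^j+(1-\sigma\tau)\operatorname{int}C$ satisfies

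$$(x^j)^{\mathsf T}x\ge\sigma\eta nN-1\ge\sigma,\qquad\|y\|\le\sigma(1+nN)(n+1).$$

Thus $\|y\|\le\sigma/\varepsilon\le\|x\|$, and $(x,y)\notin S$. It follows that $\pi(r^j)\le\tau$, so $\Delta(r^j)\ge N(1+(1-\eta)n)$. Since $\sum_jr^j=0$ and $\pi_1(0)=0$, condition (2.2) forces $K\ge1+(1-\eta)n$. Letting $\eta\to0$ completes the proof. ∎

### A.3 Proof of Lemma 4.1

The set $\{w\in\operatorname{int}\operatorname{dom}h:h(w)<\alpha\}$ is open and contains a small positive multiple of $f_y$. Segments from that point show that its closure is $B=\{h\le\alpha\}$. By lower semicontinuity, the supremum in the lemma equals $\mu=\sup_{w\in B}h(v+w)$. Subadditivity gives $\mu\le h(v)+\alpha$.

If $h(v)=\infty$, equality is attained at $w=0$. If $0<h(v)<\infty$, it is attained at $w=\alpha v/h(v)$.

Suppose that $h(v)=0$ and $\mu<\alpha$. Then $v+B\subseteq\theta B$ for some $\theta\in(0,1)$. By induction,

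$$(1+\theta+\dots+\theta^{k-1})v+B\subseteq\theta^kB\quad\text{for all }k\ge1.$$

Lower semicontinuity then implies that $h$ vanishes on $v/(1-\theta)+B$. This set has nonempty interior, which contradicts the assumption on $h$. ∎

### A.4 Proof of Lemma 6.1

For $\mu>0$, define

$$\omega_1(\mu)=\sup\{t>0:g_1(t)<\mu t\},\qquad\omega_2(\mu)=\sup\{t>0:g_2(\mu t)<t\}.$$

Both values lie in $(0,\infty]$, because $g_i(t)/t\to0$ as $t\downarrow0$. The point $t(-\mu,1)$ belongs to $D_1$ exactly when $0<t<\omega_1(\mu)$, and to $D_2$ exactly when $-\omega_2(\mu)<t<0$. It suffices to find $\mu$ with $\omega_1(\mu)=\omega_2(\mu)<\infty$ and to set $m=\omega_1(\mu)(-\mu,1)$.

We have $1/\omega_1(\mu)=\inf\{\lambda>0:(-\mu,1)\in\lambda D_1\}$. Since $D_1$ is convex, this is a finite convex function of $\mu>0$, and hence continuous. The same holds for $1/\omega_2$. Moreover, $\omega_1$ is nondecreasing and $\mu\,\omega_2(\mu)$ is nonincreasing. Both $\omega_1$ and $\omega_2$ are finite on the interval $(1/\gamma_2,\gamma_1)$, which is nonempty because $\gamma_1\gamma_2>1$.

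Let $\mu\uparrow\gamma_1$.

- If $\gamma_1<\infty$, then $1/\omega_1$ vanishes beyond $\gamma_1$. So $\omega_1\to\infty$, while $\omega_2$ stays bounded.
- If $\gamma_1=\infty$, then $\omega_2\to0$, while $\omega_1$ stays bounded away from 0.

In both cases, $\omega_1>\omega_2$ near the right end of the interval. Exchanging the two terms, which replaces $\mu$ by $1/\mu$, shows that $\omega_1<\omega_2$ near the left end. The intermediate value theorem gives the required $\mu$. ∎
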